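# A short proof of the enlargement theorem for maximizers of the information divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš and Ay proved that an exponential family $\mathcal E$ of dimension $d$, consisting of positive probability measures on a finite set, lies in an exponential family $\mathcal E^*$ of dimension at most $3d+2$ from which every local maximizer of the divergence from $\mathcal E$ has divergence zero. The theorem is derived here from Gibbs' inequality and one explicit product. Their results on convex exponential families also receive short proofs. For convex families the bound is lowered to $2d+2$, which is best possible.

*AMS Mathematics Subject Classification.* Primary 94A17; secondary 62B10, 60A10.

*Key words and phrases.* Kullback–Leibler divergence, exponential family, local maximizer, partition model.

## 1. Introduction

Let $Z$ be a nonempty finite set, and regard measures on $Z$ as vectors of $\mathbb R^Z$. Products, exponentials and logarithms of vectors are taken coordinatewise. For a probability measure (pm) $P$ and a measure $\mu$ positive on the support of $P$, write

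$$D(P\|\mu)=\sum_{z\in \mathit{supp}(P)}P(z)\ln\frac{P(z)}{\mu(z)} .$$

Gibbs' inequality says that this number is positive when $\mu$ is a pm different from $P$.

Throughout, $\nu$ is a measure positive on all of $Z$, and $H$ is a subspace of $\mathbb R^Z$ of dimension $d+1$ containing the constants. Normalizing $\nu e^u$ gives a pm $Q_{\nu,u}$, and these pm's with $u\in H$ form the $d$-dimensional exponential family $\mathcal E_{\nu,H}$. Thus a positive pm $Q$ belongs to the family exactly when $\ln(Q/\nu)\in H$. The infimum of $D(P\|Q)$ over such $Q$ is denoted by $D(P\|\mathcal E_{\nu,H})$. Local maximizers of this function of $P$ are taken within the set of all pm's on $Z$.

The study of these maximizers was begun by Ay [2], with motivation from infomax principles for neural networks. He placed some of them in the closure of a larger family of dimension quadratic in $d$. Matúš and Ay [6, Proposition 3] reached all of them with dimension $3d+2$.

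Their proof expresses the divergence through the conjugate of the log-Laplace transform and applies a maximum principle for convex functions to show that $H$ projects onto $\mathbb R^{\mathit{supp}(P)}$. It follows that $P$ is a conditioning of a member of the family, and a nonnegative polynomial then removes the mass outside the support. These two stages, solving for the weights and then removing the remaining mass, are the usual way to reach the boundary of an exponential family; see the proof of [9, Theorem 4]. For toric models, the bound on the support is obtained in [1, Corollary 3] from Birch's theorem on maximum likelihood estimates.

The main purpose of this note is a shorter proof of the $3d+2$ theorem, which is Proposition 3 of Section 3. The enlarged family and the idea of perturbing $P$ orthogonally to $H$ are taken from [6]. The simplification is that a single product, written down directly from $P$, produces both the support and the weights. The projection lemma, the representation by conditioning and the computation of the divergence along the approximating curve all drop out. Maximality serves only to count the atoms of $P$, and Gibbs' inequality suffices for that. The proof can be read independently of Section 2.

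Section 2 reproves the other two propositions of [6], which describe the convex families and their local maximizers. For these families the sharp bound $2d+2$ is established at the end of Section 3.

## 2. Convex exponential families

Given a partition $\varrho$ of $Z$ and pm's $R_A$ with $\mathit{supp}(R_A)=A$ for $A\in\varrho$, let $\mathcal F$ be the set of mixtures of the $R_A$ with positive weights. It is a convex exponential family. The converse was proved in [6] by Vandermonde matrices and a maximal partition. Nagaoka [7] obtained it by showing that $H$ is an algebra; see also [8]. Below, the indicators of the blocks are exhibited directly as limits.

**Proposition 1.** *If $\mathcal E_{\nu,H}$ is convex, then $H$ is the space of all vectors constant on the blocks of some partition $\varrho$. Hence $\mathcal E_{\nu,H}=\mathcal F$ with $R_A=\nu(\cdot|A)$.*

*Proof.* The measures $\nu e^u$, $u\in H$, are the positive multiples of members of the family. By convexity they are closed under addition, so $\ln\sum_j e^{w_j}\in H$ for any $w_1,\dots,w_m\in H$.

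Put two points in the same block when no vector of $H$ distinguishes them, and fix a block $A$. Subtracting constants from a basis of $H$ gives $u_0,\dots,u_d\in H$ whose set of common zeros is $A$. The vector $s_t=\sum_i(e^{tu_i}+e^{-tu_i})$ equals $2d+2$ on $A$ and tends to infinity elsewhere as $t\to\infty$. Therefore $\ln(1+s_t)-\ln s_t$, which lies in $H$, converges to a positive multiple of the indicator of $A$. Being closed, $H$ contains this indicator. $\square$

Write $R=\sum_{A\in\varrho}R_A$, and let $A_z$ be the block containing $z$. Then

$$D(P\|\mathcal F)=\sum_{z\in \mathit{supp}(P)}P(z)\ln\frac{P(z)}{P(A_z)R(z)} .\tag{1}$$

Indeed, $D(P\|\sum_A t_AR_A)$ exceeds the right-hand side by the divergence of $(P(A))_{A\in\varrho}$ from $(t_A)_{A\in\varrho}$, whose infimum is zero.

**Proposition 2.** *A pm $P$ with support $Y$ is a local maximizer of $D(\cdot\|\mathcal F)$ if and only if no block contains two points of $Y$ and, for some $p>0$, one has $R=p$ on $Y$ and $R\geqslant p$ on all blocks disjoint from $Y$.*

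*Proof.* Let $P$ be a local maximizer. If two points of $Y$ shared a block, mass could be moved between them in either direction without changing the denominators in (1). The sum is strictly convex in the amount moved, which contradicts maximality.

For pm's with at most one atom in each block, (1) reduces to $-\sum_z P(z)\ln R(z)$. This class is preserved when a small mass is moved from $x\in Y$ to a point $y$ lying in $Y$ or in a block disjoint from $Y$. Hence $R(y)\geqslant R(x)$ for all such $x$ and $y$, as required.

Conversely, under the stated conditions $D(P\|\mathcal F)=\ln(1/p)$. It suffices to show that, for $P'$ near $P$, every fraction $P'(z)/[P'(A_z)R(z)]$ occurring in (1) is at most $1/p$. This is clear if $R(z)\geqslant p$. If $R(z)<p$, then $P(z)=0<P(A_z)$, so the fraction tends to zero as $P'\to P$. $\square$

## 3. Enlarging exponential families

Convexity is no longer assumed. Identify $Z$ with a set of real numbers, so that polynomials define vectors of $\mathbb R^Z$.

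**Proposition 3.** *For every family $\mathcal E_{\nu,H}$ of dimension $d$, some subspace $H^*\supseteq H$ of $\mathbb R^Z$ of dimension at most $3d+3$ satisfies $D(P\|\mathcal E_{\nu,H^*})=0$ for all local maximizers $P$ of $D(\cdot\|\mathcal E_{\nu,H})$.*

*Proof.* Let $H^*$ be spanned by $H$ and $z,z^2,\dots,z^{2d+2}$. Let $P$ be a local maximizer with support $Y$.

Suppose $|Y|>d+1$. Then some $v\neq0$ vanishing outside $Y$ is orthogonal to $H$, and in particular sums to zero. Choose its sign so that $\sum_Y v\ln(P/\nu)\geqslant0$, and scale it down so that $P+v$ is a pm. For every $Q\in\mathcal E_{\nu,H}$,

$$D(P+v\|Q)=D(P\|Q)+D(P+v\|P)+\sum_Y v\ln(P/Q).\tag{2}$$

Since $\ln(Q/\nu)\in H$, the last sum equals $\sum_Y v\ln(P/\nu)\geqslant 0$. The middle term is positive and independent of $Q$. Taking infima gives $D(P+v\|\mathcal E_{\nu,H})>D(P\|\mathcal E_{\nu,H})$ for arbitrarily small $v$, a contradiction.

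Thus $|Y|\leqslant d+1$, and for $t>0$ the space $H^*$ contains the polynomial

$$u_t(z)=-t\prod_{y\in Y}\Big[(z-y)^2+\frac{c_y}{t}\Big],\qquad\text{where}\quad c_y=\frac{\ln[\nu(y)/P(y)]}{\prod_{x\in Y\setminus\{y\}}(y-x)^2}.\tag{3}$$

Let $t\to\infty$. For $z\notin Y$ the product has a positive limit, so $u_t(z)\to-\infty$. For $z\in Y$ one factor is $c_z/t$, so $u_t(z)\to\ln[P(z)/\nu(z)]$. Hence $\nu e^{u_t}\to P$. The total masses tend to one, so $Q_{\nu,u_t}\to P$ and $D(P\|Q_{\nu,u_t})\to0$. $\square$

Equation (2) results from splitting $\ln[(P+v)/Q]$ into $\ln[(P+v)/P]+\ln(P/Q)$ on $Y$. It is the familiar three-point identity for the divergence, see [3].

With all $c_y$ replaced by zero, the product in (3) is the polynomial used in [6] and in the classical proof that cyclic polytopes are neighborly [5]. That polynomial exponents of degree at most $2k$ approximate every pm with at most $k$ atoms also follows from the known face structure of these polytopes, compare [9, Section 2.2]. The terms $c_y/t$ make this visible with no interpolation and no description of the closure.

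For a convex family, one parabola on each block can replace the product.

**Proposition 4.** *If $\mathcal E_{\nu,H}$ is convex, then $H^*$ in Proposition 3 can be chosen of dimension at most $2d+3$, so that $\mathcal E_{\nu,H^*}$ has dimension at most $2d+2$.*

*Proof.* Take $H^*=H+zH+\mathbb R z^2$. By Propositions 1 and 2, $H$ consists of the vectors constant on the blocks of a partition, and the support $Y$ of a local maximizer $P$ meets each block at most once. Put

$$u_t(z)=\begin{cases}\ln[P(y)/\nu(y)]-t(z-y)^2, & A_z\cap Y=\{y\},\\ -t(z^2+1), & A_z\cap Y=\emptyset .\end{cases}$$

Since $u_t+tz^2$ is affine on each block, $u_t\in H^*$. As $t\to\infty$, again $\nu e^{u_t}\to P$. $\square$

**Example 1.** Let $Z$ consist of $d+1$ blocks of three points, let $\nu$ be the counting measure, and let $H$ be the space of vectors constant on the blocks. By Proposition 2, every pm with at most one atom in each block is a local maximizer. Suppose that $H^*\supseteq H$ has dimension at most $2d+2$.

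Select one whole block and two points from each other block. Some $v\ne0$ supported within these $2d+3$ points is orthogonal to $H^*$. It sums to zero on each block, so after a possible change of sign it has at most one positive coordinate in each. Rescale it to the form $v=P-P'$ with pm's $P$ and $P'$ of disjoint supports. Then $P$ is a local maximizer.

By orthogonality, $D(P\|Q)-D(P'\|Q)$ is constant over $Q\in\mathcal E_{\nu,H^*}$. But $D(P\|Q)\to0$ would force $Q\to P$, and hence $D(P'\|Q)\to\infty$. Therefore $D(P\|\mathcal E_{\nu,H^*})>0$, and Proposition 4 is sharp for every $d$.

Proposition 4 and Example 1 are counterparts of the construction in [4] and the obstruction in [10] for Minkowski sums attaining the trivial bound on the number of vertices. For general families, the smallest dimension that always suffices lies between $2d+2$ and $3d+2$; its exact value is not determined here.

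## References

[1] Alexandr Y. and Hoşten S. (2023) Maximum information divergence from linear and toric models. arXiv:2308.15598.

[2] Ay N. (2002) An information-geometric approach to a theory of pragmatic structuring. *The Annals of Probability* **30** 416–436.

[3] Csiszár I. (1975) I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability* **3** 146–158.

[4] Fukuda K. and Weibel C. (2005) On f-vectors of Minkowski additions of convex polytopes. arXiv:math/0510470.

[5] Gale D. (1963) Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* **7** 225–232.

[6] Matúš F. and Ay N. (2003) On maximization of the information divergence from an exponential family. *Proceedings of WUPES'03*, University of Economics Prague, 199–204.

[7] Nagaoka H. (2017) Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes. arXiv:1701.07736.

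[8] Ohara A. and Ishi H. (2017) Doubly autoparallel structure on the probability simplex. arXiv:1711.11456.

[9] Rauh J., Kahle T. and Ay N. (2009) Support sets in exponential families and oriented matroid theory. arXiv:0906.5462.

[10] Sanyal R. (2007) Topological obstructions for vertex numbers of Minkowski sums. arXiv:math/0702717.
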